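\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
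\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tV}{\widetilde{V}}

\title{A Short Convergence Proof for\\ Low Rank Pure Quaternion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color image can be stored as a pure quaternion matrix. Song, Ding and Ng approximate it by projecting alternately onto the quaternion matrices of rank $r$ and onto the pure quaternion matrices. Their main theorem states that, near a non-tangential intersection point, the iterates converge linearly to an almost optimal approximation. We give a short and self-contained proof of this theorem, with an explicit constant. The idea is to expand all projections to first order about the nearest point of the intersection. One identity between orthogonal projectors then gives the rate, and another gives the near optimality of the limit. We also replace the algebraic geometry in the original proof by a rank test. It identifies the non-tangential points, and we show that the conclusion of the theorem fails at every other point.
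\end{abstract}

\section{Introduction}

Placing the red, green and blue intensities of each pixel on the imaginary units $\qi,\qj,\qk$ turns a color image into a pure quaternion matrix, that is, a quaternion matrix with zero real part. Such a matrix can be compressed by truncating its quaternion singular value decomposition (QSVD) \cite{Zhang}, but the result need not be an image. For instance, the rank-$1$ truncation of
\[
\bA=\begin{pmatrix}3\qi&-2\qk\\ 2\qj&0\end{pmatrix}
\qquad\text{is}\qquad
\frac45\begin{pmatrix}4\qi&-2\qk\\ 2\qj&1\end{pmatrix}.
\]
It has a nonzero real part, and deleting that part brings the rank back to $2$. Song, Ding and Ng \cite{SDN} therefore study the problem
\begin{equation}\label{problem}
\min\ \|\bA-\bX\|_{\rm F}^2\qquad{\rm s.t.}\quad \rank(\bX)=r,\quad \re(\bX)=0,
\end{equation}
and treat it by repeating the truncation and the deletion. Their main result \cite[Theorem 3.1]{SDN} says that this iteration converges locally at a linear rate, and that the distance from its limit to a solution of \eqref{problem} is an arbitrarily small fraction of the optimal error. Our purpose is to give a simple proof of this result.

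\subsection{The Contribution}

For two linear subspaces, von Neumann \cite{vN} showed that alternating projections converge to the nearest point of the intersection. Lewis and Malick \cite{LM} obtained local linear convergence for transversal manifolds by differentiating the nearest point maps. Andersson and Carlsson \cite{AC} passed to non-tangential $C^2$ manifolds and proved that the limit is almost optimal, through a chain of geometric estimates comparing the manifolds with their tangent spaces. The proof in \cite{SDN} quotes this theorem after a study of the constraint sets as real algebraic varieties.

More recently, Chen, He and Huang \cite{CHH} and Zheng and Chen \cite{ZC2} showed, under additional smoothness, that the limit depends differentiably on the starting point. Near optimality can be deduced from the derivative computed in \cite[Theorem 3.1]{ZC2}. This route gives more information, but it needs tubular coordinates and a convergence proof for the derivatives of the iterates.

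The convergence proof below rests on one estimate, Lemma \ref{lem:proj}, which follows in a few lines from the mean value inequality. We apply it to the two projections of the algorithm, and also to the projection onto the intersection, before and after a step. The near optimality of the limit then comes out of the same computation as the rate. No tubular neighborhoods or second derivatives are used, and nearest points need not be unique, let alone differentiable.

Several ingredients are borrowed. The plan of showing that the distance to the intersection contracts while the nearest point hardly moves is that of \cite{AC}, and so is Lemma \ref{lem:angle}. Obtaining the contraction by linearization is the idea of \cite{LM}. Lemma \ref{lem:proj} is a $C^1$ substitute for their formula for the derivative of a projection. A $C^2$ form of it, with the same base point as ours, is used for a Newton-type method in \cite[(4.19)]{ZC1}. We prove all of these ingredients here.

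We also determine where the hypothesis of the theorem holds. According to \cite[Theorem 2.13]{SDN}, the feasible set of \eqref{problem} is a manifold of dimension $3(m+n)r-3r^2$ whose points are all non-tangential. This auxiliary statement is not correct in general, because the set can have points with no tangent space. Theorem \ref{thm:geom} replaces it and has an elementary proof. The main theorem of \cite{SDN} holds as stated.

Section \ref{sec:pre} contains the preliminaries on quaternion matrices and manifolds. The main theorem is proved in Section \ref{sec:main}. Section \ref{sec:irr} shows that it extends to no further point, and Section \ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Quaternion Matrices}

Let $\HH$ be the quaternion algebra, with $\qi^2=\qj^2=\qk^2=\qi\qj\qk=-1$. Quaternion matrices are printed in boldface, and $\bX^*$ is the conjugate transpose of $\bX$. We regard $\HH^{m\times n}$ as a real Euclidean space with the Frobenius norm $\|\cdot\|$. For linear maps on this space, $\|\cdot\|$ is the operator norm. The rank of a matrix is the dimension of the right span of its columns. Fix $1\le r\le\min\{m,n\}$, and put
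\[
\M_r=\{\bX:\rank(\bX)=r\},\qquad \M_*=\{\bX:\re(\bX)=0\},\qquad \M_{r*}=\M_r\cap\M_*.
\]

The QSVD \cite{Zhang} writes any matrix as $\bX=\sum_i s_i\mathbf{u}_i\mathbf{v}_i^*$, with $s_1\ge s_2\ge\dots\ge0$ and orthonormal systems $(\mathbf{u}_i)$ and $(\mathbf{v}_i)$. The first $r$ terms form a nearest matrix of rank at most $r$, by the usual Eckart--Young argument. Namely, if $\rank(\bY)\le r$ and $\bQ$ is the orthogonal projector onto the column space of $\bY$, then
\[
\|\bX-\bY\|^2\ge\|\bX-\bQ\bX\|^2=\sum_i s_i^2\,(1-\|\bQ\mathbf{u}_i\|^2)\ge\sum_{i>r}s_i^2,
\]
since the numbers $\|\bQ\mathbf{u}_i\|^2$ lie in $[0,1]$ and have sum at most $r$.

For a matrix $\bU=U_0+U_1\qi+U_2\qj+U_3\qk$ with $r$ columns, let $\tU=[U_0,U_1,U_2,U_3]$, a real matrix with $4r$ columns. Since $\re(\mathbf{p}\mathbf{q}^*)$ is the dot product of $\mathbf{p},\mathbf{q}\in\HH=\R^4$, we have
\begin{equation}\label{re}
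\re(\bU\bV^*)=\tU\tV^T.
\end{equation}

\subsection{Manifolds}

Let $\M$ be a subset of a Euclidean space and $B\in\M$. A \emph{velocity} of $\M$ at $B$ is the derivative $\gamma'(0)$ of a map $\gamma:(-\eta,\eta)\to\M$ that is differentiable at $0$ and has $\gamma(0)=B$. When the velocities form a linear space $\T$, it is the \emph{tangent space}. We use the graph description of embedded submanifolds.

\begin{definition}\label{def:man}
The set $\M$ is a manifold at $B$ if it coincides near $B$ with a graph $\{B+u+g(u)\}$, where $g$ is a $C^1$ map from a ball about $0$ in a subspace $\T$ into $\T^\perp$, with $g(0)=0$ and $g'(0)=0$.
\end{definition}

In this case $\T$ is the tangent space. Small closed balls about $B$ meet $\M$ in compact sets, so every $X$ near $B$ has a nearest point in $\M$. We write $\pi_\M(X)$ for any such point.

\begin{lemma}\label{lem:proj}
Let $\M$ be a manifold at $B$, and let $P$ be the orthogonal projector onto its tangent space at $B$. As $X,Z\to B$ with $Z\in\M$, uniformly in the choice of nearest point,
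\[
\pi_\M(X)-Z=P(X-Z)+o(\|X-Z\|).
\]
\end{lemma}

\begin{proof}
Let $Y=\pi_\M(X)$. Then $\|X-Y\|\le\|X-Z\|$, so $\|Y-Z\|\le2\|X-Z\|$ and $Y\to B$. Write $Y=B+y+g(y)$, $Z=B+z+g(z)$ and $u=P(X-Y)$. Then
\[
Y-Z-P(X-Z)=g(y)-g(z)-u.
\]
The mean value inequality gives $g(y)-g(z)=o(\|y-z\|)=o(\|X-Z\|)$. Since $Y$ is a nearest point, $X-Y$ is orthogonal to $u+g'(y)u$. Hence $\|u\|^2=-\langle X-Y,g'(y)u\rangle$, and $\|u\|\le\|g'(y)\|\,\|X-Y\|=o(\|X-Z\|)$.
\end{proof}

The hypothesis of the main theorem is expressed through the following angle.

\begin{definition}[\cite{AC,SDN}]\label{def:angle}
Let $\M_1$ and $\M_2$ be manifolds at $B$, and let $\M_1\cap\M_2$ have the tangent space $\T$ at $B$. The cosine of the angle at $B$ is
\[
\sigma(B)=\lim_{\xi\to0}\ \sup\frac{\langle C_1-B,\,C_2-B\rangle}{\|C_1-B\|\,\|C_2-B\|},
\]
where the supremum is over $C_j\in\M_j$ with $0<\|C_j-B\|\le\xi$ and $C_j-B\perp\T$. The point $B$ is non-tangential if $\sigma(B)<1$.
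\end{definition}

If there are no such pairs for small $\xi$, we put $\sigma(B)=0$. This case is excluded in \cite{SDN}, so the convention can only enlarge the scope of the theorem.

\begin{lemma}[\cite{AC}]\label{lem:angle}
In this setting, let $P_1,P_2,P$ be the orthogonal projectors onto the tangent spaces $\T_1,\T_2,\T$ of $\M_1,\M_2,\M_1\cap\M_2$ at $B$. Then
\[
PP_2P_1=P\qquad\text{and}\qquad\|P_2P_1-P\|=\sigma(B).
\]
Moreover, $\sigma(B)<1$ if $\T=\T_1\cap\T_2$.
\end{lemma}

\begin{proof}
The first identity holds because $\T\subseteq\T_1\cap\T_2$. A point $C_j=B+u_j+g_j(u_j)$ satisfies $C_j-B\perp\T$ exactly when $u_j\perp\T$, and $g_j(u_j)=o(\|u_j\|)$. So $\sigma(B)$ is the maximum of $\langle u_1,u_2\rangle$ over unit vectors $u_j\in\T_j\cap\T^\perp$. This proves the last claim. As $P_j-P$ is the orthogonal projector onto $\T_j\cap\T^\perp$, the maximum equals $\|(P_2-P)(P_1-P)\|=\|P_2P_1-P\|$.
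\end{proof}

We turn to the sets in problem \eqref{problem}. The set $\M_*$ is a linear subspace. For $\M_r$, the standard Schur complement argument, given in the Appendix, yields the following.

\begin{lemma}\label{lem:rank}
The set $\M_r$ is a smooth manifold of dimension $4r(m+n-r)$ at each of its points $\bB$. Every $\bX\in\M_r$ near $\bB$ factors as $\bX=\bU_\bX\bV_\bX^*$, where $\bU_\bX\in\HH^{m\times r}$ and $\bV_\bX\in\HH^{n\times r}$ have rank $r$ and depend smoothly on $\bX$. With $\bU=\bU_\bB$ and $\bV=\bV_\bB$, the tangent space at $\bB$ is
\[
\T_1=\{\bG\bV^*+\bU\bH^*:\ \bG\in\HH^{m\times r},\ \bH\in\HH^{n\times r}\}.
\]
\end{lemma}

In \cite{AC}, it is part of the definition of a non-tangential point that the intersection is a manifold there. A reader who adopts that definition can go directly to Section \ref{sec:main}. The next theorem shows that for $\M_{r*}$ this need not be assumed.

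For $\bB=\bU\bV^*=B_1\qi+B_2\qj+B_3\qk\in\M_{r*}$, put
\[
a=\rank(\tU)=\rank[B_1,B_2,B_3],\qquad b=\rank(\tV)=\rank[B_1^T,B_2^T,B_3^T].
\]
The two expressions for $a$ agree because a real vector $x$ satisfies $x^T\bB=0$ exactly when $x^T\bU=0$. The same applies to $b$. By \eqref{re} we have $\tU\tV^T=0$, so $a+b\le4r$. We call $\bB$ \emph{regular} if
\[
a=m\quad\text{or}\quad b=n\quad\text{or}\quad a+b=4r,
\]
and \emph{irregular} otherwise. This is the maximal rank condition familiar from the variety of complexes \cite{DS}, but we need nothing from that theory.

\begin{theorem}\label{thm:geom}
Let $\bB\in\M_{r*}$.
\begin{enumerate}[(i)]
\item If $\bB$ is regular, then $\M_{r*}$ is a smooth manifold at $\bB$ with tangent space $\T_1\cap\M_*$.
\item If $\bB$ is irregular, then $\M_{r*}$ has no tangent space at $\bB$.
\end{enumerate}
Hence the non-tangential points are exactly the regular points, and $\M_{r*}$ is a manifold at each of them.
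\end{theorem}

\begin{proof}
(i) By \eqref{re} and Lemma \ref{lem:rank}, the orthogonal complement of $\T_1+\M_*$ is
\begin{equation}\label{K}
\mathcal K=\{K\in\R^{m\times n}:\ \tU^TK=0,\ K\tV=0\}.
\end{equation}
Let $\mathcal L=\M_*+\mathcal K$. Then $\T_1+\mathcal L$ is the whole space. By the implicit function theorem, $\M_r\cap\mathcal L$ is a smooth manifold at $\bB$ with tangent space $\T_1\cap\mathcal L=\T_1\cap\M_*$. It remains to show that every $\bX\in\M_r\cap\mathcal L$ near $\bB$ is pure.

The real part $K=\tU_\bX\tV_\bX^T$ of such a matrix lies in $\mathcal K$. If $a=m$ or $b=n$, then $\mathcal K=\{0\}$. Suppose that $a+b=4r$. From $\tU^TK=0$ we get
\[
\range(\tV_\bX^T\tV)\subseteq\range(\tV_\bX^T)\subseteq\ker(\tU^T\tU_\bX).
\]
Rank does not drop under small perturbations, so the first space has dimension at least $b$ and the last at most $4r-a=b$. The three spaces are therefore equal. Since $K\tV=0$, the matrix $\tU_\bX$ vanishes on the first. It thus vanishes on the second, which means that $K=0$.

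(ii) Since $a<m$, $b<n$ and $a+b<4r$, there are unit vectors $x\in\R^m$, $y\in\R^n$ and $\bw\in\HH^{1\times r}$ with $x^T\bU=0$, $y^T\bV=0$, $\tU\widetilde w^T=0$ and $\tV\widetilde w^T=0$. For small real $s,t$, the matrix
\begin{equation}\label{W}
\bW(s,t)=(\bU+s\,x\bw)(\bV+t\,y\bw)^*
\end{equation}
has rank $r$ and, by \eqref{re}, real part $st\,xy^T$. So the line segments $\bW(s,0)$ and $\bW(0,t)$ lie in $\M_{r*}$. We show that the sum of their velocities is not a velocity.

Suppose that it equals $\gamma'(0)$, and factor $\gamma(t)=\bU_t\bV_t^*\in\M_{r*}$ by Lemma \ref{lem:rank}. With dots denoting derivatives at $0$,
\[
\dot\bU\bV^*+\bU\dot\bV^*=x\bw\bV^*+\bU\bw^*y^T.
\]
Multiplying by $x^T$ on the left gives $x^T\dot\bU=\bw$, and multiplying by $y$ on the right gives $\dot\bV^*y=\bw^*$. Hence $x^T\gamma(t)y=(x^T\bU_t)(\bV_t^*y)=t^2+o(t^2)$. This is impossible, because $\gamma(t)$ is pure.

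The final assertion follows from (i), (ii) and Lemma \ref{lem:angle}.
\end{proof}

The same proof applies if only smooth curves are allowed in the definition of a velocity, as in \cite{SDN}.

\section{Alternating Projections on Manifolds}\label{sec:main}

Let $\pi_1(\bX)$ be the rank-$r$ truncation of a QSVD of $\bX$, and let $\pi_2(\bX)=\bX-\re(\bX)$. Matrices near a point $\bB\in\M_{r*}$ have rank at least $r$. So for $\bX$ near $\bB$, the matrices $\pi_1(\bX)$ and $\pi_2(\bX)$ are nearest points to $\bX$ in $\M_r$ and $\M_*$, and a nearest point in $\M_{r*}$ exists. We denote any choice of the latter by $\pi(\bX)$. Thus $\pi(\bA)$ solves \eqref{problem}. The algorithm of \cite{SDN} is
\begin{equation}\label{alg}
\bX_0=\bA,\qquad \bX_{k+1}=\pi_2(\pi_1(\bX_k)),\quad k=0,1,2,\dots
\end{equation}

\begin{theorem}[Theorem 3.1 in \cite{SDN}]\label{thm:main}
Let $\bB\in\M_{r*}$ be a non-tangential intersection point of $\M_r$ and $\M_*$, let $\epsilon>0$, and let $\sigma(\bB)<c<1$. There is $\rho>0$ such that, for every $\bA\in\HH^{m\times n}$ with $\|\bA-\bB\|<\rho$, the sequence \eqref{alg} has the following properties:
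\begin{enumerate}[(1)]
\item it converges to a point $\bX_\infty\in\M_r\cap\M_*$;
\item $\|\bX_\infty-\pi(\bA)\|\le\epsilon\,\|\bA-\pi(\bA)\|$;
\item $\|\bX_\infty-\bX_k\|\le(1+\epsilon)\,c^k\,\|\bA-\pi(\bA)\|$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $\M_r$, $\M_*$ and $\M_{r*}$ are manifolds at $\bB$, by Lemma \ref{lem:rank} and Theorem \ref{thm:geom}. Let $P_1$, $P_2$ and $P$ be the orthogonal projectors onto their tangent spaces at $\bB$.

First, consider one step $\bX^+=\pi_2(\pi_1(\bX))$ as $\bX\to\bB$. Put $\bZ=\pi(\bX)$ and $\bE=\bX-\bZ$. The point $\bZ$ tends to $\bB$ and lies on all three manifolds. So Lemma \ref{lem:proj} applies with this same $\bZ$ to each projection in turn, and gives
\begin{align*}
0=\pi(\bX)-\bZ&=P\bE+o(\|\bE\|),\\
\bX^+-\bZ&=P_2P_1\bE+o(\|\bE\|),\\
\pi(\bX^+)-\bZ&=PP_2P_1\bE+o(\|\bE\|).
\end{align*}
Subtract the first line from the other two. By Lemma \ref{lem:angle}, $\|P_2P_1-P\|<c$ and $PP_2P_1-P=0$. Hence there is $\delta>0$ such that $\|\bX-\bB\|<\delta$ implies
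\begin{equation}\label{step}
\|\bX^+-\pi(\bX^+)\|\le\|\bX^+-\bZ\|\le c\|\bE\|,\qquad
\|\pi(\bX^+)-\bZ\|\le\epsilon(1-c)\|\bE\|.
\end{equation}
We take $\delta$ so small that the closed $\delta$-ball about $\bB$ meets $\M_{r*}$ in a compact set.

Second, we sum these estimates. Let $\rho=\delta/(3+\epsilon)$, $\bZ_k=\pi(\bX_k)$ and $d=\|\bA-\bZ_0\|<\rho$. If $\bX_0,\dots,\bX_{k-1}$ lie in the open $\delta$-ball about $\bB$, then \eqref{step} gives
\begin{equation}\label{sum}
\|\bX_k-\bZ_k\|\le c^kd,\qquad \|\bZ_k-\bZ_j\|\le\epsilon(c^j-c^k)d\quad(0\le j\le k).
\end{equation}
Passing from $\bX_k$ to $\bB$ through $\bZ_k$, $\bZ_0$ and $\bA$, we find $\|\bX_k-\bB\|<d+\epsilon d+d+\rho<\delta$. By induction, \eqref{sum} holds for all $k$. So $(\bZ_k)$ is a Cauchy sequence, and $(\bX_k)$ has the same limit $\bX_\infty$, which lies in $\M_{r*}$ by the choice of $\delta$. This is (1). Letting $k\to\infty$ in \eqref{sum} gives $\|\bX_\infty-\bZ_j\|\le\epsilon c^jd$. The case $j=0$ is (2), and adding $\|\bZ_j-\bX_j\|\le c^jd$ gives (3).
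\end{proof}

Once the three sets are known to be manifolds at $\bB$, the proof uses nothing about quaternions. It therefore proves the same statement for any two manifolds that meet non-tangentially in a manifold, as in \cite{AC}, with $C^1$ in place of $C^2$.

The known sharper rate also follows. If $\bA$ is pure, then so are all iterates, and $\bE=P_2\bE$ at each step. We may then replace $P_2P_1-P$ by $P_2P_1P_2-P=(P_2P_1-P)(P_2P_1-P)^T$. For pure $\bA$, the theorem thus holds whenever $\sigma(\bB)^2<c<1$.

\section{Alternating Projections near Irregular Points}\label{sec:irr}

This section is not needed for the proof of Theorem \ref{thm:main}. One might try to widen that theorem by defining an angle at irregular points too, for example through the span of the velocities. The following proposition, proved in the Appendix, shows that no such extension is true.

\begin{proposition}\label{prop:fail}
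Let $\bB\in\M_{r*}$ be irregular. There are no constants $\rho,\kappa>0$ and $0<c<1$ such that, for every pure $\bA$ with $\|\bA-\bB\|<\rho$, the sequence \eqref{alg} has a limit $\bX_\infty\in\M_{r*}$ with $\|\bX_\infty-\bX_k\|\le\kappa c^k\|\bA-\pi(\bA)\|$ for all $k$.
\end{proposition}

As an example, let $m=n=2$, $r=1$ and
\[
\bA(t)=\begin{pmatrix}\qi&-t\qk\\ t\qj&0\end{pmatrix}
=\begin{pmatrix}\qi&0\\0&\qj\end{pmatrix}
\begin{pmatrix}1&t\\ t&0\end{pmatrix}
\begin{pmatrix}1&0\\0&-\qj\end{pmatrix}.
\]
The matrix in the Introduction is $3\bA(2/3)$. The point $\bA(0)$ has $a=b=1$ and is irregular. The outer factors are unitary, and for $t>0$ the dominant eigenvector of the middle factor is $(1,\tau)^T$, where $\tau>0$ and $1/t=1/\tau-\tau$. So one step of \eqref{alg} maps $\bA(t)$ to a positive multiple of $\bA(\tau)$. Starting from any $t_0>0$, the parameters $t_k$ decrease to $0$ and satisfy $t_{k+1}^{-2}-t_k^{-2}=2-t_{k+1}^2$. Hence $t_k\sim(2k)^{-1/2}$, which is slower than any linear rate.

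We add two consequences of the proof of Theorem \ref{thm:geom}. First, the regular points are dense in $\M_{r*}$. Indeed, moving from an irregular $\bB$ to $\bW(s,0)$ with small $s\ne0$ raises $a$ by one, and this can be repeated only finitely often. Second, \eqref{K} gives $\dim\mathcal K=(m-a)(n-b)$, so the dimension of $\M_{r*}$ at a regular point is
\[
4r(m+n-r)-mn+(m-a)(n-b).
\]
For $m=n=2$ and $r=1$ this equals $8$, whereas the formula in \cite[Theorem 2.13]{SDN} gives $9$.

\section{Conclusion}\label{sec:con}

The convergence theorem of Song, Ding and Ng follows from one first-order expansion of nearest points, two projector identities and a geometric series. The constant in its rate can be taken to be $1+\epsilon$. Its hypothesis can be checked from the ranks of two real matrices formed from the color channels of $\bB$. It holds on a dense subset of the rank-$r$ pure quaternion matrices, and the conclusion fails at all remaining points.

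\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:rank}.}
By the QSVD, $\bB=\bQ_1\diag(\Sigma,0)\bQ_2^*$ with $\bQ_1,\bQ_2$ unitary and $\Sigma\in\R^{r\times r}$ invertible. The change of coordinates
\[
\bX\mapsto\bQ_1^*\bX\bQ_2=\begin{pmatrix}\bX_{11}&\bX_{12}\\ \bX_{21}&\bX_{22}\end{pmatrix},\qquad\bX_{11}\in\HH^{r\times r},
\]
is an isometry and preserves rank. Near $\bB$ the block $\bX_{11}$ is invertible. Block elimination shows that $\rank(\bX)\ge r$, with equality exactly when $\bX_{22}=\bX_{21}\bX_{11}^{-1}\bX_{12}$. The right side is a smooth function of the other $4r(m+n-r)$ real coordinates, and it vanishes at $\bB$ together with its derivative. So $\M_r$ is a graph as in Definition \ref{def:man}. The required factors are
\[
\bU_\bX=\bQ_1\begin{pmatrix}I\\ \bX_{21}\bX_{11}^{-1}\end{pmatrix},\qquad
\bV_\bX^*=\begin{pmatrix}\bX_{11}&\bX_{12}\end{pmatrix}\bQ_2^*.
\]
By the product rule, every velocity has the form $\bG\bV^*+\bU\bH^*$. Conversely, this matrix is the velocity of $(\bU+t\bG)(\bV+t\bH)^*$. \qed

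\medskip
\noindent{\bf Proof of Proposition \ref{prop:fail}.}
Suppose that such constants exist, and fix $k$ with $\kappa c^k\le1/2$. With $\bW$ as in \eqref{W} and $t$ small, start the iteration at the pure matrix $\bA_t=\bW(t,t)-t^2xy^T$. The first projection moves it by at most $t^2$. Each later projection moves its argument no farther than the preceding one did, since the previous point lies in the target set. Hence $\|\bX_k-\bA_t\|\le2kt^2$, and $d_t=\|\bA_t-\pi(\bA_t)\|$ satisfies
\[
d_t\le\|\bA_t-\bX_\infty\|\le2kt^2+d_t/2.
\]
It follows that $\pi(\bA_t)=\bW(t,t)+O(t^2)$. So the map $t\mapsto\pi(\bA_t)\in\M_{r*}$ has the derivative $x\bw\bV^*+\bU\bw^*y^T$ at $0$. This was shown to be impossible in the proof of Theorem \ref{thm:geom}(ii). \qed

\end{document}
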